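\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Outliers with arbitrary spikes]{Outliers and their fluctuations in the additive unitarily invariant model with arbitrary bounded spikes}
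\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the outliers of $A_N+U_NB_NU_N^*$, where $U_N$ is a Haar unitary matrix and $A_N,B_N$ are Hermitian matrices with bounded norms whose eigenvalue distributions converge to $\mu$ and $\nu$. Nothing more is assumed about the spikes, so each matrix may have any number $o(N)$ of them. We first show that the subordination functions still give the positions and the number of the outliers. Our main result describes the fluctuations of order $N^{-1/2}$ near any point outside the support of $\mu\boxplus\nu$ at which the Cauchy transform of $\mu\boxplus\nu$ does not vanish. Every limit of the rescaled eigenvalue process is either deterministic or belongs to an explicit family, which consists of the spectra of deformed Gaussian matrices with a two-block variance profile and of infinite-dimensional limits of these. We compute the parameters of the limit from $A_N$ and $B_N$, and determine their range.
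\end{abstract}
\maketitle

\section{Introduction}

The eigenvalues of two Hermitian matrices $A_N$ and $B_N$ do not determine those of their sum. When the eigenvectors are in random relative position, they nearly do. Let $U_N$ be Haar distributed on $\mathrm U(N)$ and set
\[X_N=A_N+U_NB_NU_N^*.\]
If the empirical eigenvalue distributions $\mu_{A_N}$ and $\mu_{B_N}$ tend to $\mu$ and $\nu$, then $\mu_{X_N}$ tends to the free convolution $\mu\boxplus\nu$, by work of Voiculescu \cite{V} and Speicher \cite{Sp}. Collins and Male \cite{CM} showed that all the eigenvalues of $X_N$ approach $\supp(\mu\boxplus\nu)$ when those of $A_N$ and $B_N$ approach $\supp(\mu)$ and $\supp(\nu)$.

Eigenvalues of $A_N$ or $B_N$ outside these supports are called \emph{spikes}. They can create eigenvalues of $X_N$ outside $\supp(\mu\boxplus\nu)$, called \emph{outliers}. For a fixed number of spikes, Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} proved that the outliers converge to the preimages of the spikes under the subordination functions $\omega_1$ and $\omega_2$. Thompson \cite{T} extended this to a growing number of spikes, taken from fixed sequences that accumulate only on the supports. He asked what happens when the spikes accumulate elsewhere, or do not converge. When one summand has rank $o(N)$, the extreme eigenvalues were located by Huang \cite{H}; see Shmalo \cite{Sh} for rectangular models. For general bounded summands, Parraud \cite{Pa} proved that the spectrum of $X_N$ lies within $N^{-1/2+\varepsilon}$ of $\supp(\mu_{A_N}\boxplus\mu_{B_N})$.

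These results stop short of the scale $N^{-1/2}$ on which an isolated outlier fluctuates. The closest results on that scale concern special summands. Benaych-Georges, Guionnet and Ma\"ida \cite{BGM} treat one summand of fixed rank, Collins, Fujie, Hasebe, Leid and Sakuma \cite{CFHLS} treat two, and Knowles and Yin \cite{KY} describe overlapping outliers of fixed rank deformations of Wigner matrices. When one summand is a GUE matrix, determinantal formulas allow the other to have large rank \cite{Pe,CP}. Inside the support of $\mu\boxplus\nu$ the relevant scale is different; see \cite{BES,CL}.

We remove Thompson's conditions on the spikes, and we pass from the positions of the outliers to their joint local law. Assuming only bounded norms and weak convergence, we prove the following.
\begin{enumerate}[\indent {$-$}]
\item The outliers are located and counted by $\omega_1$ and $\omega_2$ (Theorem \ref{count}). This answers both questions of \cite{T} for the additive model.
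\item Let $\rho\notin\supp(\mu\boxplus\nu)$ and suppose that $G_{\mu\boxplus\nu}(\rho)\neq0$. Near $\rho$, the behavior of the spectrum on the scale $N^{-1/2}$ is governed by one deterministic number $n_N$, a weighted count of the outliers expected nearby. If $n_N\to\infty$, there are no fluctuations on this scale. If $n_N$ is bounded, we identify all the limit laws (Theorems \ref{conv} and \ref{main}).
\end{enumerate}
The second statement is the main result. In the setting of \cite{T}, it gives the joint fluctuations of the $k+\ell$ outliers that share a limit $\rho$. It also covers outliers at mutual distances of order $N^{-1/2}$, where the limit process has infinitely many interacting points.

A growing number of spikes rules out a direct reduction to a matrix of fixed size. We restore this reduction by changing the eigenvalues of $A_N$ and $B_N$ three at a time, until only finitely many remain near $\omega_1(\rho)$ and $\omega_2(\rho)$. The cost of each change is read from the Taylor expansion of a symmetric function. This is in the spirit of Lindeberg's method and of G\"otze's expansions \cite{G}, applied here to deterministic eigenvalues. The multiplicative models of \cite{T} are not considered.

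\section{Statement of Main Results}

For a compactly supported probability measure $\mu$ on $\R$, put $G_\mu(z)=\int(z-t)^{-1}d\mu(t)$ and $h_\mu(z)=1/G_\mu(z)-z$. For a Hermitian matrix $A$ we write $G_A,h_A$ for the transforms of $\mu_A$, and $\lambda_1(A)\ge\dots\ge\lambda_N(A)$ for its eigenvalues. For $z\in\C^+$, the pair $(\omega_1(z),\omega_2(z))$ is the only solution in $(\C^+)^2$ of
\begin{equation}\label{sub}
\omega_2=z+h_\mu(\omega_1),\qquad \omega_1=z+h_\nu(\omega_2),
\end{equation}
and $G=G_{\mu\boxplus\nu}$ satisfies $G=G_\mu\circ\omega_1=G_\nu\circ\omega_2=1/(\omega_1+\omega_2-z)$; see \cite{BB}. Let $K=\supp(\mu\boxplus\nu)$. The functions $\omega_j$ extend meromorphically to $\C\setminus K$. On $\R\setminus K$ they take values in $\R\cup\{\infty\}$, and there $\omega_1$ avoids $\supp(\mu)$ and $\omega_2$ avoids $\supp(\nu)$. This is \cite[Lemma 3.1]{BBCF}, and it is immediate from \eqref{sub} if one of the measures is a point mass. We write $G_N$ and $\omega_{j,N}$ for the functions associated with $\mu_{A_N}\boxplus\mu_{B_N}$.

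We refer to the following three conditions as (H).
\begin{enumerate}[$1$.]
\item $A_N$ and $B_N$ are deterministic Hermitian $N\times N$ matrices with uniformly bounded norms.
\item $\mu_{A_N}\to\mu$ and $\mu_{B_N}\to\nu$ weakly.
\item $U_N$ is Haar distributed on $\mathrm U(N)$, and $X_N=A_N+U_NB_NU_N^*$.
\end{enumerate}
Random $A_N,B_N$ independent of $U_N$ can be handled by conditioning. All statements remain valid when $N$ runs through a subsequence. We begin with two known theorems.

\begin{theorem}[\cite{CM}]\label{cm}
Assume \textup{(H)}, and that the eigenvalues of $A_N$ and $B_N$ converge uniformly to $\supp(\mu)$ and $\supp(\nu)$. Then, almost surely, the eigenvalues of $X_N$ converge uniformly to $K$.
\end{theorem}

\begin{theorem}[\cite{BBCF,T}]\label{old}
Assume \textup{(H)}. Let $\theta_i\notin\supp(\mu)$ and $\tau_i\notin\supp(\nu)$ be fixed sequences, each either finite or with distance to the corresponding support tending to $0$. Suppose that the eigenvalues of $A_N$ consist of an initial segment of $(\theta_i)$, which exhausts the sequence as $N\to\infty$, and of eigenvalues converging uniformly to $\supp(\mu)$. Suppose the same of $B_N$, $(\tau_i)$ and $\nu$. Then, almost surely,
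\begin{enumerate}[$1$.]
\item the eigenvalues of $X_N$ converge uniformly to $K'=K\cup\bigcup_i\omega_1^{-1}(\{\theta_i\})\cup\bigcup_i\omega_2^{-1}(\{\tau_i\})$;
\item a small interval around $\rho\in K'\setminus K$ eventually contains exactly $k+\ell$ eigenvalues, where $k=\card\{i:\theta_i=\omega_1(\rho)\}$ and $\ell=\card\{i:\tau_i=\omega_2(\rho)\}$.
\end{enumerate}
\end{theorem}

For an interval $J\subset\R\setminus K$, the number of outliers predicted by subordination is
\[M_N(J)=\card\{(i,x):x\in J,\ \omega_1(x)=\lambda_i(A_N)\}+\card\{(i,x):x\in J,\ \omega_2(x)=\lambda_i(B_N)\}.\]
Our first result is that this prediction needs no hypothesis beyond (H).

\begin{theorem}\label{count}
Assume \textup{(H)}. Let $s\le t$ and $\varepsilon>0$ satisfy $[s-\varepsilon,t+\varepsilon]\subset\R\setminus K$. Then, almost surely, for all large $N$,
\[M_N([s+\varepsilon,t-\varepsilon])\le\card\{i:\lambda_i(X_N)\in[s,t]\}\le M_N([s-\varepsilon,t+\varepsilon]).\]
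\end{theorem}

This contains Theorem \ref{old}. Under its hypotheses, $M_N(J)$ is eventually $0$ for a compact interval $J$ disjoint from $K'$, and eventually $k+\ell$ for a small interval around $\rho$.

We turn to fluctuations. Given real numbers $E_N$, consider the point process
\[\xi_N=\sum_{i=1}^N\delta_{\sqrt N(\lambda_i(X_N)-E_N)}.\]
Convergence of point processes means convergence in distribution for the vague topology. The limits are the following.

\begin{definition}\label{model}
Fix a real number $g\ne0$. Let $\cP_g$ be the set of pairs $\phi=(\phi_1,\phi_2)$ of functions on $\C^+$ of the form
\begin{equation}\label{form}
\phi_j(w)=b_j+\kappa_jw+\frac1{g^2}\sum_{d\in D_j}\left(\frac1{d-w}-\frac d{1+d^2}\right),
\end{equation}
where $b_j\in\R$, $\kappa_j\geq0$, $D_j$ is a multiset of real numbers with $\sum_{d\in D_j}(1+d^2)^{-1}<\infty$, and
\[\kappa_1\kappa_2<1.\]
We give $\cP_g$ the topology of locally uniform convergence. Call $\phi$ \emph{finite} if $D_1$ and $D_2$ are finite. The finite pairs are dense.

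For finite $\phi$, write $\phi_j(w)=b_j^*+\kappa_jw+g^{-2}\sum_{d\in D_j}(d-w)^{-1}$. The linear system
\begin{equation}\label{linear}
w_2=\zeta+b^*_1+\kappa_1w_1,\qquad w_1=\zeta+b^*_2+\kappa_2w_2
\end{equation}
has the solution $w_j=\Omega_j\zeta+c_j$, where $c_j\in\R$ and
\[\Omega_1=\frac{1+\kappa_2}{1-\kappa_1\kappa_2},\qquad\Omega_2=\frac{1+\kappa_1}{1-\kappa_1\kappa_2}.\]
Put $\gamma=g^2(\Omega_1+\Omega_2-1)$. Let $W$ be a Hermitian matrix indexed by $D_1\sqcup D_2$ whose entries on and above the diagonal are independent centered Gaussian variables, real on the diagonal and circular complex off it, with
\begin{equation}\label{profile}
\E|W_{ab}|^2=\begin{cases}(1-1/\Omega_j)/\gamma&\text{if $a$ and $b$ both belong to $D_j$},\\ 1/\gamma&\text{if they belong to different blocks}.\end{cases}
\end{equation}
We denote by $\Xi(\phi)$ the law of the eigenvalue process of
\[H_\phi=\diag\big((d-c_j)/\Omega_j:\ j=1,2,\ d\in D_j\big)+W.\]
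\end{definition}

The parameter $\phi$ is obtained by magnifying $h_{A_N}$ and $h_{B_N}$. Given real centers $x_{1,N}$ and $x_{2,N}$, define $\phi_N=(\phi_{1,N},\phi_{2,N})$ by
\begin{equation}\label{phiN}
\begin{aligned}
\phi_{1,N}(w)&=\sqrt N\big(h_{A_N}(x_{1,N}+w/\sqrt N)+E_N-x_{2,N}\big),\\
\phi_{2,N}(w)&=\sqrt N\big(h_{B_N}(x_{2,N}+w/\sqrt N)+E_N-x_{1,N}\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{conv}
Let $g\neq0$. The map $\phi\mapsto\Xi(\phi)$ has a unique continuous extension to $\cP_g$. Suppose that:
\begin{enumerate}[$1$.]
\item $A_N$ and $B_N$ are deterministic Hermitian matrices with uniformly bounded norms;
\item $E_N$, $x_{1,N}$, $x_{2,N}$ are bounded real sequences with $x_{1,N}+x_{2,N}-E_N\to1/g$;
\item $\phi_N$ converges locally uniformly on $\C^+$ to some $\phi\in\cP_g$.
\end{enumerate}
Then $\xi_N$ converges to $\Xi(\phi)$.
\end{theorem}

Here $D_1$ and $D_2$ are the limiting configurations of the spikes around the two centers, magnified by $\sqrt N$. All other eigenvalues of $A_N$ and $B_N$ act only through $g$, $b_j$ and $\kappa_j$.

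The next theorem shows that no other random limit occurs. If $\rho\in\R\setminus K$ and $G(\rho)\ne0$, then $\omega_1(\rho)$ and $\omega_2(\rho)$ are finite, and we set
\[\kappa_1^\circ=h_\mu'(\omega_1(\rho))\ge0,\qquad\kappa_2^\circ=h_\nu'(\omega_2(\rho))\ge0.\]
Differentiating \eqref{sub} gives $(1-\kappa_1^\circ\kappa_2^\circ)\omega_1'(\rho)=1+\kappa_2^\circ$, and likewise for $\omega_2$. Hence $\kappa_1^\circ\kappa_2^\circ<1$, and for $\kappa_j=\kappa_j^\circ$ and $g=G(\rho)$ we have
\begin{equation}\label{circ}
\Omega_j=\omega_j'(\rho),\qquad\gamma=|G'(\rho)|.
\end{equation}
Since $G$ is strictly decreasing between the parts of $K$, the condition $G(\rho)\neq0$ excludes at most one point in each bounded component of $\R\setminus K$. It excludes no point of the unbounded components.

\begin{theorem}\label{main}
Assume \textup{(H)}. Let $\rho\in\R\setminus K$ with $g=G(\rho)\neq0$, and let $E_N\to\rho$. Put $z_N=E_N+i/\sqrt N$ and
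\[n_N=\sqrt N\,|\im G_N(z_N)|=N\int\frac{d(\mu_{A_N}\boxplus\mu_{B_N})(x)}{1+N(x-E_N)^2}.\]
\begin{enumerate}[$1$.]
\item Suppose that $n_N$ is bounded, and take $x_{j,N}=\re\omega_{j,N}(z_N)$. Then every subsequence of $(\phi_N)$ has a further subsequence that converges to some $\phi\in\cP_g$. The limit satisfies $\kappa_1\ge\kappa_1^\circ$ and $\kappa_2\ge\kappa_2^\circ$, and along this further subsequence $\xi_N$ converges to $\Xi(\phi)$.
\item Conversely, let $\phi\in\cP_g$ satisfy $\kappa_1\ge\kappa_1^\circ$ and $\kappa_2\ge\kappa_2^\circ$. There are matrices satisfying \textup{(H)} with the same $\mu$ and $\nu$ for which, with $E_N=\rho$, the sequence $n_N$ is bounded and $\xi_N$ converges to $\Xi(\phi)$.
\item Suppose that $n_N\to\infty$. Then, for each $L>0$, we have $N\Var\lambda_i(X_N)\to0$ uniformly over the indices with $|\E\lambda_i(X_N)-E_N|\le L/\sqrt N$. Every subsequential limit of $\xi_N$ is deterministic.
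\item Suppose that, in fixed neighborhoods of $\omega_1(\rho)$ and $\omega_2(\rho)$ respectively, $A_N$ and $B_N$ have a uniformly bounded number of eigenvalues in each interval of length $N^{-1/2}$. Then $n_N$ is bounded.
\end{enumerate}
\end{theorem}

We record what this gives in the setting of Theorem \ref{old}. Fix $\rho\in K'\setminus K$ with $G(\rho)\ne0$. Move the $k$ spikes equal to $\omega_1(\rho)$ into $\supp(\mu)$ and the $\ell$ spikes equal to $\omega_2(\rho)$ into $\supp(\nu)$, and let $\wt\omega_{j,N}$ be the subordination functions of the resulting matrices. By the implicit function theorem applied to \eqref{sub}, they extend analytically to a fixed neighborhood of $\rho$ and converge there to $\omega_j$. Let $\rho_{j,N}\to\rho$ be the solution of $\wt\omega_{j,N}(x)=\omega_j(\rho)$.

\begin{corollary}\label{finite}
In this setting, let $W$ have blocks of sizes $k$ and $\ell$, with variances given by \eqref{profile} and \eqref{circ}, and take $E_N=\rho_{1,N}$. If $\sqrt N(\rho_{2,N}-\rho_{1,N})\to\Delta\in\R$, then $\xi_N$ converges to the eigenvalue process of $\diag(0_k,\Delta I_\ell)+W$. If $\sqrt N|\rho_{2,N}-\rho_{1,N}|\to\infty$, then $\xi_N$ converges to the eigenvalue process of the first diagonal block of $W$.
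\end{corollary}

\section{Preliminary Results}

We write $\tr=N^{-1}\Tr$. A \emph{Nevanlinna function} is an analytic map $F:\C^+\to\C^+\cup\R$. From the integral representation of such a function, $\im F(E+i\eta)/\eta$ is nonincreasing in $\eta$, $\eta\im F(E+i\eta)$ is nondecreasing, and $|F'(z)|\le\im F(z)/\im z$. On a bounded subset of $\C^+$ we also have $|F(z)|\le C_y|F(iy)|/\im z$ for each fixed $y>0$. The functions $h_\mu$ are Nevanlinna functions. More precisely,
\begin{equation}\label{hrep}
h_\mu(z)=-\int t\,d\mu(t)+\int\frac{d\sigma_\mu(t)}{t-z},
\end{equation}
where $\sigma_\mu$ is a positive measure whose mass is the variance of $\mu$.

Haar measure on $\mathrm U(N)$, with the Hilbert--Schmidt metric, satisfies a logarithmic Sobolev inequality with constant $C/N$ \cite{MM}. We use two consequences. The first is the Poincar\'e inequality $\Var f\le CN^{-1}\E|\nabla f|^2$. The second is the concentration bound $\mathbb P(|f-\E f|>t)\le2e^{-cNt^2}$ for real $1$-Lipschitz functions $f$.

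\begin{lemma}\label{mean}
Assume \textup{(H)}, and let $e_N$ be deterministic unit vectors with $A_Ne_N=\alpha_Ne_N$ and $\alpha_N\to\alpha\in\supp(\mu)$. Then $1/(\omega_1-\alpha)$ is the Cauchy transform of a probability measure on $K$. If $x\in\R\setminus K$ and $f\in C_c^\infty(\R)$ equals $1/(x-\cdot)$ near $K$, then $\E\,e_N^*f(X_N)e_N\to1/(\omega_1(x)-\alpha)$.
\end{lemma}

\begin{proof}
It is proved in \cite[Section 5]{BBCF}, and restated in \cite[Lemma 3.7]{T}, that $\E\,e_N^*(z-X_N)^{-1}e_N\to1/(\omega_1(z)-\alpha)$ for $z\notin\R$. So the mean spectral measures of $e_N$, whose supports are uniformly bounded, converge weakly. The limit is carried by $K$, since its Cauchy transform is analytic off $K$.
\end{proof}

Since $U_N^*X_NU_N=B_N+U_N^*A_NU_N$, this lemma and those below also hold with the two matrices exchanged.

The next two lemmas concern a single pair $A=\diag(a_1,\dots,a_N)$, $B$. We put $X=A+UBU^*$, $R=R(z)=(z-X)^{-1}$ and $F_N=1/G_N$. Call the pair \emph{$C_0$-sparse at} $z_0=E+i\eta_0\in\C^+$ if
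\[\|A\|,\|B\|,|E|\le C_0,\qquad C_0^{-1}\le|F_N(z_0)|\le C_0,\qquad\im F_N(z_0)\le C_0\eta_0.\]
In that case, for $z=E+i\eta$ with $\eta_0\le\eta\le4C_0$,
\begin{equation}\label{vertical}
\eta\le\im\omega_{j,N}\le\im F_N\le C_0\eta,\qquad|\omega_{j,N}'|,\ |F_N'|\le C_0,\qquad c\le|F_N|\le C.
\end{equation}
For the last lower bound, note that $|F_N|\ge\max(\eta,C_0^{-1}-C_0\eta)$. The following estimate uses the identity of Pastur and Vasilchuk \cite{PV} and approximate subordination as in Kargin \cite{Ka}.

\begin{lemma}\label{local}
There are $C$ and $y_*$, depending only on $C_0$, with the following property. Let $(A,B)$ be $C_0$-sparse at $E+i\eta_0$, and let $z=E+i\eta$ with $\max(\eta_0,y_*/\sqrt N)\le\eta\le4C_0$. Put $\epsilon=1/(\sqrt N\eta)$ and $r_i=\E R_{ii}$. Then, for all $i,j$ and every deterministic matrix $Q$,
\begin{gather}
|1/r_i-(\omega_{1,N}-a_i)|+|\E\tr R-G_N|\le C\epsilon^3\eta,\label{ll1}\\
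\Var R_{ij}\le\frac{C|r_ir_j|^2}N,\qquad\Var\tr(QR)\le\frac{C\|Q\|^2}{(N\eta)^2}.\label{ll2}
\end{gather}
\end{lemma}

\begin{proof}
Let $m=\E\tr R$. We first argue under the assumption
\begin{equation}\label{boot}
|1/m-F_N|\le\eta/2.
\end{equation}
By \eqref{vertical}, it implies $c\le|m|\le C$ and $|\im m|\le C\eta$. We take $y_*$ large, so that $\epsilon$ is small.

We have $\|Re_i\|^2=\|R^*e_i\|^2=|\im R_{ii}|/\eta$, so the Poincar\'e inequality gives
\[\Var\tr(QR)\le\frac{C\|Q\|^2|\im m|}{N^2\eta^3},\qquad\Var R_{ij}\le C\epsilon^2\,\E|\im R_{ii}\im R_{jj}|.\]
The first inequality gives the second part of \eqref{ll2}. The second, with $i=j$, gives $\E(\im R_{ii})^2\le2(\im r_i)^2$. Therefore
\begin{equation}\label{varij}
\Var R_{ij}\le C\epsilon^2|\im r_i\im r_j|.
\end{equation}

Write $\mathbf B=UBU^*$. Invariance of Haar measure gives $\E\,R[Y,\mathbf B]R=0$ for every matrix $Y$. Summing over matrix units, we obtain $\E[\tr(R)\mathbf BR-\tr(\mathbf BR)R]=0$. Define
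\[v_1=z-\E\tr(\mathbf BR)/m,\qquad v_2=z-\E\tr(AR)/m,\]
so that $v_1+v_2-z=1/m$. Since $\mathbf BR=(z-A)R-I$, the $(i,i)$ entry of the identity reads
\[m\big((v_1-a_i)r_i-1\big)=\Cov\big(\tr((a_i-A)R),R_{ii}\big),\]
where $\Cov$ is bilinear. The right side is $O(\epsilon|r_i|/(N\eta))$, and $1/(N\eta)=\epsilon^2\eta$. Hence
\begin{equation}\label{ri}
1/r_i=v_1-a_i+O(\epsilon^3\eta).
\end{equation}
Each $r_i$ is the Cauchy transform of a probability measure, so $\im(1/r_i)\ge\eta$. It follows that $\im v_1\ge\eta/2$ and $N^{-1}\sum|r_i|^2\le|\im m|/\eta\le C$. Inverting \eqref{ri} and averaging over $i$ now gives $m=G_A(v_1)+O(\epsilon^3\eta)$. With the same argument for $B$, we arrive at
\[v_2=z+h_A(v_1)+O(\epsilon^3\eta),\qquad v_1=z+h_B(v_2)+O(\epsilon^3\eta),\qquad\eta/2\le\im v_j\le C\eta.\]

Subtract the exact equations \eqref{sub}. The differences $\delta_j=v_j-\omega_{j,N}$ satisfy $\delta_2=q_1\delta_1+O(\epsilon^3\eta)$ and $\delta_1=q_2\delta_2+O(\epsilon^3\eta)$, where $q_1,q_2$ are difference quotients of $h_A,h_B$. By \eqref{hrep} and the Cauchy--Schwarz inequality,
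\[|q_1|^2\le\frac{\im h_A(v_1)}{\im v_1}\cdot\frac{\im h_A(\omega_{1,N})}{\im\omega_{1,N}}\le\frac{\im v_2}{\im v_1}\cdot\frac{\im\omega_{2,N}-\eta}{\im\omega_{1,N}},\]
and symmetrically for $q_2$. Thus $|q_j|\le C$ and $|q_1q_2|\le1-1/C_0$, so $\delta_j=O(\epsilon^3\eta)$. This proves \eqref{ll1}. It also gives $|\im r_i|=|r_i|^2\im(1/r_i)\le C\eta|r_i|^2$, so \eqref{varij} yields the rest of \eqref{ll2}.

It remains to remove \eqref{boot}. We have shown that it implies $|1/m-F_N|=|\delta_1+\delta_2|\le\eta/4$. At $\eta=4C_0$ it holds by \eqref{hrep}, because $\E\mu_X$ and $\mu_A\boxplus\mu_B$ have the same mean and have variances at most $4C_0^2$. By continuity in $\eta$, it holds on the whole range.
\end{proof}

We come to the replacement estimate. Fix a real $f\in C_c^\infty(\R)$ and put
\[\Psi(A,B)=\E\exp\Big(i\sum_{l=1}^Nf\big(\sqrt N(\lambda_l(X)-E)\big)\Big).\]

\begin{lemma}\label{swap}
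Let $(A,B)$ be $C_0$-sparse at $z_0=E+i\eta_0$ with $\eta_0\le C_0/\sqrt N$, and let $x\in\R$ satisfy $|\omega_{1,N}(z_0)-x|\le C_0/\sqrt N$. Obtain $\widehat A$ from $A$ by changing $a_1,a_2,a_3\neq x$ to $\hat a_1,\hat a_2,\hat a_3\ne x$. Put $u_i=1/(\sqrt N(a_i-x))$ and $\hat u_i=1/(\sqrt N(\hat a_i-x))$ for $i\le 3$. If $\sum u_i=\sum\hat u_i$, then
\[|\Psi(A,B)-\Psi(\widehat A,B)|\le C\Big(\Big|\sum u_i^2-\sum\hat u_i^2\Big|+\sum|u_i|^3+\sum|\hat u_i|^3\Big)\]
for $N\ge N_0$, where $C$ and $N_0$ depend only on $C_0$ and $f$.
\end{lemma}

\begin{proof}
Let $J=\{1,2,3\}$, and let $X^{J}$ be $X$ with these rows and columns removed. For $z=E+\zeta/\sqrt N$ define the $3\times3$ matrix
\[\Sigma(\zeta)=\sqrt N\big(A_{JJ}+(R_{JJ})^{-1}-x\big)=\sqrt N\big(z-x-\mathbf B_{JJ}-\mathbf B_{JJ^c}(z-X^J)^{-1}\mathbf B_{J^cJ}\big).\]
The second expression, which is Schur's formula, shows that $\Sigma$ does not depend on $a_1,a_2,a_3$ and that $\im\Sigma(\zeta)\ge\im\zeta$ on $\C^+$.

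We claim that, for a large constant $y\ge\max(y_*,C_0)$, all moments of $\|\Sigma(iy)\|$ are bounded in terms of $C_0$. Work at $\zeta=iy$. Conjugating by diagonal unitary matrices shows that $\E R$ is diagonal. Write $R_{JJ}=D+DYD$ with $D=\diag(r_1,r_2,r_3)$. By \eqref{ll2}, with probability at least $3/4$ we have $\|Y\|\le C/\sqrt N$, where $C$ does not depend on $y$. As $\|D\|\le\sqrt N/y$, we can fix $y$ so that $\|DY\|\le1/2$ on this event. There,
\[(R_{JJ})^{-1}=D^{-1}-Y(I+DY)^{-1}=D^{-1}+O(N^{-1/2}),\]
and \eqref{ll1} and \eqref{vertical} give $\|\Sigma(iy)\|\le C$. Next, under a variation $\dot X$ of $X$ caused by $U$,
\[\dot\Sigma=-\sqrt N\,(R_{JJ})^{-1}(R\dot XR)_{JJ}(R_{JJ})^{-1}.\]
From $R^*R=RR^*=-\im R/\im z$ we get $\|\dot\Sigma\|\le\sqrt N\,y^{-1}\|\im\Sigma\|\,\|\dot X\|$. So $\log(1+\|\Sigma(iy)\|)$ is a $C\sqrt N$-Lipschitz function of $U$ with bounded median. By concentration it has uniformly sub-Gaussian tails, and the claim follows.

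Now let $a_1,a_2,a_3$ vary, and write $u=\diag(u_1,u_2,u_3)$. Up to a factor independent of $\zeta$, the determinant of $z-X$ equals $\det(z-X^J)\det(I-u\Sigma(\zeta))$. Taking logarithmic derivatives,
\begin{equation}\label{logder}
\sum_l\frac1{\zeta-\sqrt N(\lambda_l(X)-E)}=N^{-1/2}\Tr(z-X^J)^{-1}-\Tr\big((I-u\Sigma(\zeta))^{-1}u\Sigma'(\zeta)\big).
\end{equation}
Since $(I-u\Sigma)^{-1}=I+(u^{-1}-\Sigma)^{-1}\Sigma$, this inverse has norm at most $1+\|\Sigma\|/\im\zeta$. The bound is uniform in $u$, so the right side of \eqref{logder} is a smooth function of $(u_1,u_2,u_3)$ on all of $\R^3$.

The quadratic forms of $\Sigma$ are Nevanlinna functions. Hence, for bounded $\zeta$, we have $\|\Sigma(\zeta)\|\le C\|\Sigma(iy)\|/\im\zeta$ and $\|\Sigma'(\zeta)\|\le C\|\Sigma(iy)\|/(\im\zeta)^2$. The derivatives of \eqref{logder} in $u$ of orders $1$, $2$ and $3$ are therefore at most
\[C(1+\|\Sigma(iy)\|)^n|\im\zeta|^{-n}\]
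for an absolute constant $n$, and by reflection this holds in both half-planes. The Helffer--Sj\"ostrand formula expresses the sum in the definition of $\Psi$ as the integral of \eqref{logder} against $-\pi^{-1}\bar\partial\tilde f$. Here $\tilde f$ is a compactly supported extension of $f$ with $\bar\partial\tilde f=O(|\im\zeta|^n)$. Together with the moment bounds, this shows that $\Psi$ extends to a function $\psi(u_1,u_2,u_3)$ on $\R^3$ whose derivatives of orders $1$, $2$ and $3$ are bounded by $C$.

By invariance of Haar measure, $\psi$ is symmetric. Its Taylor expansion at $0$ thus has the form
\[\psi(u)=\psi(0)+k_1\sum u_i+k_2\Big(\sum u_i\Big)^2+k_3\sum u_i^2+O\Big(\sum|u_i|^3\Big),\qquad|k_3|\le C.\]
Subtracting the same expansion for $\hat u$ proves the lemma.
\end{proof}

We next relate the functions \eqref{phiN} to the spikes. Put $g_N=1/(x_{1,N}+x_{2,N}-E_N)$ and $d_i=\sqrt N(\lambda_i(A_N)-x_{1,N})$. A direct computation gives
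\begin{equation}\label{sN}
w+\phi_{1,N}(w)=\frac{s_N(w)}{g_N\big(g_N-s_N(w)/\sqrt N\big)},\qquad\text{where}\quad s_N(w)=\sqrt Ng_N+\sum_{i=1}^N\frac1{d_i-w}.
\end{equation}
If $g_N\to g$, then $\phi_{1,N}\to\phi_1$ is therefore equivalent to $s_N(w)\to g^2(w+\phi_1(w))$. With $z=E_N+\zeta/\sqrt N$ and $\omega_{j,N}(z)=x_{j,N}+w_j/\sqrt N$, the system \eqref{sub} becomes
\begin{equation}\label{rescaled}
w_2=\zeta+\phi_{1,N}(w_1),\qquad w_1=\zeta+\phi_{2,N}(w_2).
\end{equation}

\begin{lemma}\label{param}
Assume conditions $1$ and $2$ of Theorem \ref{conv}.
\begin{enumerate}[$1$.]
\item Any locally uniform limit $\phi_1$ of $\phi_{1,N}$ has the form \eqref{form} with $\kappa_1\ge0$, and $\sum_i\delta_{d_i}\to\sum_{d\in D_1}\delta_d$ vaguely. The same holds for $\phi_{2,N}$.
\item Let $\phi\in\cP_g$. There are $y_0$, $C_0$ and a neighborhood $\mathcal U$ of $\phi$, for locally uniform convergence, with the following property. If $N$ is large and $\phi_N\in\mathcal U$, then $(A_N,B_N)$ is $C_0$-sparse at $z_0=E_N+iy_0/\sqrt N$, and $|\omega_{j,N}(z_0)-x_{j,N}|\le C_0/\sqrt N$. These choices depend on $A_N,B_N$ only through a bound on their norms.
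\end{enumerate}
\end{lemma}

\begin{proof}
The function $s_N$ is a Nevanlinna function with representing measure $\sum\delta_{d_i}$. Locally uniform convergence of Nevanlinna functions implies vague convergence of their measures, and a vague limit of integer-valued measures is integer-valued. As $\phi_1$ is itself a Nevanlinna function, part 1 follows from \eqref{sN}.

Solutions of \eqref{rescaled} correspond to fixed points of $w\mapsto\zeta+\phi_{2,N}(\zeta+\phi_{1,N}(w))$. For any two Nevanlinna functions this map has imaginary part at least $\im\zeta$, so it is not the identity. By Rouch\'e's theorem, a solution in $(\C^+)^2$ persists, and moves little, under a small perturbation of the two functions. Now $\phi_j(yw)/y\to\kappa_jw$ locally uniformly as $y\to\infty$, and the system for the functions $\kappa_jw$ at $\zeta=i$ has the solution $(i\Omega_1,i\Omega_2)$. So the system for $\phi$ has a solution at $\zeta=iy_0$ for some large $y_0$. It follows that every pair in a neighborhood $\mathcal U$ of $\phi$ has a solution at $iy_0$ in a fixed compact subset of $(\C^+)^2$. By uniqueness in \eqref{sub}, this solution gives $\omega_{j,N}(z_0)$. Finally, $F_N(z_0)=1/g_N+(w_1+w_2-iy_0)/\sqrt N$, which proves part 2.
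\end{proof}

The last lemma is needed only for part 3 of Theorem \ref{main}. Suppose that $A$ and $B$ have simple spectra. Then the ordered eigenvalues of $X$ have a density on the hyperplane $\sum\lambda_i=\Tr A+\Tr B$ that is proportional to $\prod_{i<j}(\lambda_i-\lambda_j)\,\mathcal V(\lambda)$, where $\mathcal V(\lambda)$ is the volume of the hive polytope whose boundary is given by the three spectra \cite{CZ}. These polytopes are parallel sections of one convex polytope, so $\mathcal V$ is log-concave by the Brunn--Minkowski inequality. This log-concavity was exploited by Narayanan and Sheffield \cite{NS}.

\begin{lemma}\label{variance}
Let $\|B\|\le C_0$, $\lambda_i=\lambda_i(X)$ and $\bar\lambda_i=\E\lambda_i$. Then
\[N\Var\lambda_i\le C\Big(\sum_{j=1}^N\frac1{1+N(\bar\lambda_i-\bar\lambda_j)^2}\Big)^{-1}.\]
\end{lemma}

\begin{proof}
By continuity we may assume that the spectra are simple. The Hessian of $-\sum_{j<l}\log(\lambda_j-\lambda_l)$ is the quadratic form $\mathcal H(v)=\sum_{j<l}(v_j-v_l)^2/(\lambda_j-\lambda_l)^2$. The Brascamp--Lieb inequality \cite{BL} remains valid in the presence of the log-concave factor $\mathcal V$. It states that a linear function $\ell$ satisfies $\Var\ell(\lambda)\le\E\sup_v\ell(v)^2/\mathcal H(v)$, where $v\ne0$ and $\sum v_j=0$. Take $\ell(v)=\sum_jp_j(v_i-v_j)$ for a probability vector $(p_j)$. By the Cauchy--Schwarz inequality,
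\[\Var\Big(\lambda_i-\sum_jp_j\lambda_j\Big)\le\sum_jp_j^2\,\E(\lambda_i-\lambda_j)^2.\]
The Hoffman--Wielandt and Poincar\'e inequalities give $\Var\sum p_j\lambda_j\le CN^{-1}\sum p_j^2$, and in particular $\Var\lambda_j\le C/N$. Therefore $N\Var\lambda_i\le C\sum_jp_j^2(1+N(\bar\lambda_i-\bar\lambda_j)^2)$. Choose $p_j$ proportional to $1/(1+N(\bar\lambda_i-\bar\lambda_j)^2)$.
\end{proof}

\section{Proof of the Main Results}

We may take $A_N$ and $B_N$ diagonal. The first proof combines the decomposition of \cite{BBCF} with a net argument and with counting by monotonicity, as in \cite{H}.

\begin{proof}[Proof of Theorem \ref{count}]
Choose $\delta_N\to0$ so slowly that $A_N$ has $p=o(N)$ eigenvalues at distance more than $\delta_N$ from $\supp(\mu)$, and $B_N$ has $q=o(N)$ eigenvalues at distance more than $\delta_N$ from $\supp(\nu)$. Replace them by fixed points $\alpha\in\supp(\mu)$ and $\beta\in\supp(\nu)$, and call the resulting model $\wt X_N$. Then
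\begin{equation}\label{decomp}
X_N=\wt X_N+VTV^*,\qquad V=[P,\ U_NQ].
\end{equation}
Here the columns of $P$ and $Q$ are the coordinate vectors of the replaced eigenvalues. The matrix $T$ is diagonal and invertible, with entries $\lambda_i(A_N)-\alpha$ and $\lambda_i(B_N)-\beta$. Let $I=[s-\varepsilon,t+\varepsilon]$. By Theorem \ref{cm}, almost surely, $\wt X_N$ has no eigenvalue in $I$ for large $N$. For $x\in I$ put
\[\Gamma_N(x)=V^*(x-\wt X_N)^{-1}V,\qquad\Gamma(x)=\frac{I_p}{\omega_1(x)-\alpha}\oplus\frac{I_q}{\omega_2(x)-\beta}.\]

We claim that $\|\Gamma_N(x)-\Gamma(x)\|\to0$ almost surely. Take $f$ as in Lemma \ref{mean}, so that eventually $\Gamma_N(x)=V^*f(\wt X_N)V$. The law of $V^*f(\wt X_N)V$ is invariant under conjugation by $\mathrm U(p)\times\mathrm U(q)$. Its expectation therefore consists of two scalar diagonal blocks, and by Lemma \ref{mean} it is within $o(1)$ of $\Gamma(x)$. For a unit vector $v$, the quantity $v^*V^*f(\wt X_N)Vv$ is a $C$-Lipschitz function of $U_N$. The unit sphere of $\C^{p+q}$ has a $1/4$-net of size at most $9^{2(p+q)}=e^{o(N)}$. Concentration and the Borel--Cantelli lemma prove the claim.

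Let $n_<$ and $n_\le$ count negative and nonpositive eigenvalues. Computing the inertia of $\left(\begin{smallmatrix}x-\wt X_N&V\\V^*&T^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements, at $x=s$ and $x=t$, gives
\[\card\{i:\lambda_i(X_N)\in[s,t]\}=n_\le(T^{-1}-\Gamma_N(s))-n_<(T^{-1}-\Gamma_N(t)).\]
The two scalars in $\Gamma$ are continuous and strictly decreasing on $I$, by Lemma \ref{mean}. So for large $N$ we have $\Gamma(x+\varepsilon)\le\Gamma_N(x)\le\Gamma(x-\varepsilon)$ at $x=s$ and $x=t$. The count is thus at most
\[n_\le(T^{-1}-\Gamma(s-\varepsilon))-n_<(T^{-1}-\Gamma(t+\varepsilon)),\]
which is the number of diagonal entries of $T^{-1}-\Gamma$ that vanish somewhere on $I$. This number is $M_N(I)$ for large $N$, because $\omega_1(I)$ and $\omega_2(I)$ are at positive distance from $\supp(\mu)$ and $\supp(\nu)$. The lower bound follows in the same way from the other two inequalities.
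\end{proof}

We now prove Theorem \ref{conv} in a special case, to which the general case will be reduced.

\begin{prop}\label{special}
Assume conditions $1$--$3$ of Theorem \ref{conv}. Suppose also that, for some $c>0$:
\begin{enumerate}[\indent {$-$}]
\item a fixed number of eigenvalues of $A_N$ lie within $O(N^{-1/2})$ of $x_{1,N}$, and all others are at distance at least $c$ from it;
\item $A_N$ has an eigenvalue $\alpha_N$ of multiplicity at least $cN$;
\item the same holds for $B_N$, with $x_{2,N}$ and an eigenvalue $\beta_N$.
\end{enumerate}
Then $\phi$ is finite and $\xi_N$ converges to $\Xi(\phi)$.
\end{prop}

\begin{proof}
The pair $\phi$ is finite by Lemma \ref{param}. Obtain $\wt A_N,\wt B_N$ by replacing the eigenvalues near the centers with $\alpha_N,\beta_N$, and let $\wt X_N$ be the corresponding model, with resolvent $\wt R$. By \eqref{sN}, the functions \eqref{phiN} of the new pair converge to $b_j^*+\kappa_jw$. Let $\Pi_1$ and $\Pi_2$ be the spectral projections of $\wt A_N$ at $\alpha_N$ and of $U_N\wt B_NU_N^*$ at $\beta_N$. It suffices to work along a subsequence on which
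\[E_N\to\rho,\quad x_{j,N}\to x_j,\quad\alpha_N\to\alpha,\quad\beta_N\to\beta,\quad\tr\Pi_j\to t_j>0,\quad\mu_{\wt A_N}\to\mu,\quad\mu_{\wt B_N}\to\nu.\]
Rotating $A_N$ and $B_N$ inside these two eigenspaces does not change the law of $\xi_N$. So we may assume that $X_N=\wt X_N+VTV^*$, with $T$ as in \eqref{decomp} and $V=[V_1,V_2]$. Given $U_N$, the matrices $V_1$ and $V_2$ are independent uniform orthonormal frames in the ranges of $\Pi_1$ and $\Pi_2$, with $|D_1|$ and $|D_2|$ columns.

\medskip
\textit{Step} 1. We compute the limits of traces with two resolvents. The convergence of \eqref{phiN} shows that $(x_1,x_2)$ solves \eqref{sub} at $z=\rho$, with $G_\mu(x_1)=G_\nu(x_2)=g$, $h_\mu'(x_1)=\kappa_1$ and $h_\nu'(x_2)=\kappa_2$. As $\kappa_1\kappa_2<1$, this solution extends analytically to $z$ near $\rho$. It is real for real $z$ and has derivatives $\Omega_j>0$ at $\rho$, so by uniqueness it is $(\omega_1,\omega_2)$. Hence $\rho\notin K$. By Theorem \ref{count}, almost surely, $\wt X_N$ eventually has no eigenvalue in a fixed neighborhood of $\rho$.

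Replace $\wt A_N$ by $\wt A_N+s\Pi_1$, with $s$ real and small. This moves mass $t_1$ of $\mu$ from $\alpha$ to $\alpha+s$, and the same argument gives subordination functions $\omega_j^s$, analytic in $(z,s)$ near $(\rho,0)$. By Lemma \ref{mean} and concentration, almost surely,
\[\tr\Pi_1(\rho-\wt X_N-s\Pi_1)^{-1}\to\frac{t_1}{\omega_1^s(\rho)-\alpha-s},\qquad\tr\Pi_2(\rho-\wt X_N-s\Pi_1)^{-1}\to\frac{t_2}{\omega_2^s(\rho)-\beta}.\]
The left sides are bounded analytic functions of $s$ on a complex disc, so by Vitali's theorem we may differentiate at $s=0$. Writing $\dot\omega_j=\partial_s\omega_j^s(\rho)|_{s=0}$ and $\wt R=\wt R(E_N)$, we obtain
\begin{equation}\label{tworesolvents}
\tr(\Pi_1\wt R\Pi_1\wt R)-\frac{(\tr\Pi_1\wt R)^2}{\tr\Pi_1}\to\frac{-t_1\dot\omega_1}{(x_1-\alpha)^2},\qquad\tr(\Pi_2\wt R\Pi_1\wt R)\to\frac{-t_2\dot\omega_2}{(x_2-\beta)^2}.
\end{equation}
Differentiating \eqref{sub} in $s$ gives
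\begin{equation}\label{dots}
\dot\omega_1=\kappa_2\dot\omega_2,\qquad\dot\omega_2=\frac{-t_1}{g^2(x_1-\alpha)^2(1-\kappa_1\kappa_2)}.
\end{equation}

\medskip
\textit{Step} 2. We identify the Gaussian part. Put
\[m_j(z)=\frac{\tr\Pi_j\wt R(z)}{\tr\Pi_j},\qquad m(z)=m_1(z)I\oplus m_2(z)I,\qquad S=(x_{1,N}-\alpha_N)I\oplus(x_{2,N}-\beta_N)I,\]
with blocks of sizes $|D_1|$ and $|D_2|$, and let
\[Z_N(z)=\sqrt N\,S\big(V^*\wt R(z)V-m(z)\big)S.\]
We can write $V_j=Y_j(Y_j^*Y_j)^{-1/2}$, where $Y_j$ is $\Pi_j$ times an independent standard complex Gaussian matrix. Then $Y_j^*Y_j/N\to t_jI$ in probability. Condition on the $U_N$, and consider the entries of
\[N^{-1/2}Y_j^*(\wt R-m_j(E_N))Y_j\quad(j=1,2),\qquad N^{-1/2}Y_1^*\wt RY_2.\]
A real linear combination of their real and imaginary parts is a centered Gaussian quadratic form whose matrix has norm $O(N^{-1/2})$. After diagonalization, Lyapunov's theorem shows that it is asymptotically normal. By Wick's formula, distinct entries on and above the diagonal are uncorrelated, and those off the diagonal are circular. Their variances are the left sides of \eqref{tworesolvents} and the analogous expression for $\Pi_2$. Using \eqref{dots}, we conclude that $Z_N(E_N)$ converges in distribution to a Hermitian Gaussian matrix $Z$ with variances
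\[\frac{\kappa_2}{g^2(1-\kappa_1\kappa_2)},\qquad\frac{\kappa_1}{g^2(1-\kappa_1\kappa_2)},\qquad\frac1{g^2(1-\kappa_1\kappa_2)}\]
in the blocks $(1,1)$, $(2,2)$ and $(1,2)$. Let $\Omega=\Omega_1I\oplus\Omega_2I$. Since $\gamma=g^2(1+\kappa_1)(1+\kappa_2)/(1-\kappa_1\kappa_2)$, the matrix $\Omega^{-1/2}Z\Omega^{-1/2}$ has the variances \eqref{profile}.

The same second moment computation, applied to $\wt R^2$, shows that $Z_N'(E_N)$ is bounded in probability. Also $Z_N''=O(\sqrt N)$ near $\rho$. Therefore $Z_N(E_N+\zeta/\sqrt N)-Z_N(E_N)\to0$ in probability, locally uniformly in $\zeta\in\C$.

\medskip
\textit{Step} 3. We identify the centering. Let
\[e_N(\zeta)=\sqrt N(x_{1,N}-\alpha_N)^2\Big(\frac1{x_{1,N}-\alpha_N}-m_1(E_N+\zeta/\sqrt N)\Big)-(\Omega_1\zeta+c_1).\]
As in the proof of Lemma \ref{param}, the solution of \eqref{rescaled} for $(\wt A_N,\wt B_N)$ converges to the solution of \eqref{linear}, for each $\zeta\in\C^+$. In particular this pair is sparse at $E_N+i/\sqrt N$. Apply Lemma \ref{local} at $\eta=y/\sqrt N$, using \eqref{ll1} for the mean of $m_1$ and \eqref{ll2} for its variance. This gives $\limsup_N\E|e_N(iy)|^2\le C/y^2$ for all large $y$, with $C$ independent of $y$.

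On the other hand, $m_1''$ is bounded near $\rho$. So $e_N(\zeta)=e_N(0)+e_N'(0)\zeta+O(N^{-1/2})$ locally uniformly, and both coefficients are real. Since $y$ is arbitrary, both tend to $0$ in probability. The same holds for $m_2$.

Finally, a spike $x_{1,N}+d/\sqrt N$ gives $T^{-1}$ the entry
\[\frac1{x_{1,N}-\alpha_N}-\frac d{\sqrt N(x_{1,N}-\alpha_N)^2}+O(1/N),\]
and similarly for $B_N$. Altogether, in distribution and locally uniformly on $\C$,
\[\sqrt N\,S\big(T^{-1}-V^*\wt R(E_N+\zeta/\sqrt N)V\big)S\to\diag(\Omega_j\zeta+c_j-d)-Z=\Omega^{1/2}(\zeta-H_\phi)\Omega^{1/2}.\]
Near $\rho$, the eigenvalues of $X_N$ are the zeros of $\det(T^{-1}-V^*\wt R(z)V)$, with multiplicity. Hurwitz's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Assume conditions 1--3 and fix a real $f\in C_c^\infty(\R)$. Let $L$ be large with $\pm L\notin D_1\cup D_2$, and let $0<\delta\le1/L$.

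Call an eigenvalue of $A_N$ \emph{far} if $|d_i|>L$, and put $u_i=1/d_i$. Sums involving the $u_i$ run over far eigenvalues. The number of other eigenvalues is eventually constant, by Lemma \ref{param}. We have $\sum u_i^2\le2\im s_N(i)\le C_1$, with $C_1\geq1$ independent of $L$, and
\begin{equation}\label{expand}
s_N(w)=\sqrt Ng_N+\sum_{|d_i|\le L}\frac1{d_i-w}+\sum u_i+w\sum u_i^2+\sum\frac{u_i^3w^2}{1-u_iw}.
\end{equation}

\medskip
\textit{Step} 1. We modify the far eigenvalues by moves of two kinds. Let $\Lambda=150\sqrt{C_1}$.

Suppose that some $u_1$ has $|u_1|>\Lambda/\sqrt N$. At most $N/2$ of the $|u_i|$ exceed $\Lambda/(100\sqrt N)$, so we can choose $u_2,u_3$ of modulus at most $|u_1|/100$. Reflect the three numbers in their mean:
\[\hat u_i=\tfrac23(u_1+u_2+u_3)-u_i,\qquad i=1,2,3.\]
This preserves their sum and the sum of their squares. The ratio $|\hat u_1|/|u_1|$ lies in $[0.32,0.35]$, and the ratios $|\hat u_2|/|u_1|$ and $|\hat u_3|/|u_1|$ lie in $[0.65,0.68]$. So $\sum|u_i|^3$ decreases by at least $|u_1|^3/4$. After finitely many such moves, every $|u_i|$ is at most $\Lambda/\sqrt N$. All far eigenvalues are then at distance at least $1/\Lambda$ from $x_{1,N}$.

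Next, some interval of length at most $\delta/\sqrt N$, lying on one side of $0$, contains at least $c\delta N$ of the $u_i$. Let $\bar u$ be their mean. As long as they are not all equal, pick one above $\bar u$ and one below, and move the two towards each other by equal amounts until one reaches $\bar u$. This takes at most $N$ moves and creates an eigenvalue of multiplicity at least $c\delta N$. Each move preserves $\sum u_i$ and decreases $\sum u_i^2$, and the total decrease is at most $\delta^2$.

We then treat $B_N$ in the same way. Call the final matrices $\widehat A_N$ and $\widehat B_N$.

\medskip
\textit{Step} 2. We bound the cost of the moves. At every stage $\sqrt N\min|u_i|$ is at least the smaller of its initial value and $\Lambda/4$. So all intermediate matrices have norms bounded independently of $L$, $\delta$ and $N$. Also $\max|u_i|\le1/L$, and hence $\sum|u_i|^3\le C_1/L$, at every stage. By \eqref{expand}, the function $s_N$ of an intermediate matrix differs from the original one by at most $\delta^2|w|+4C_1|w|^2/L$ for $|w|\le L/2$.

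Thus, if $L$ is large and then $N$ is large, the functions \eqref{phiN} of every intermediate pair lie in the neighborhood $\mathcal U$ of Lemma \ref{param}. Lemma \ref{swap} therefore applies to every move, with one constant $C$. A move of the first kind costs at most $C|u_1|^3$, so together these moves cost at most a constant times the initial value of $\sum|u_i|^3$. For a move of the second kind we add any third far eigenvalue, left unchanged. Together these moves cost at most $C(\delta^2+N\cdot N^{-3/2})$. Hence
\begin{equation}\label{cost}
\limsup_{N\to\infty}|\Psi(A_N,B_N)-\Psi(\widehat A_N,\widehat B_N)|\le C/L.
\end{equation}

\medskip
\textit{Step} 3. We pass to the limit. Define
\[\phi_j^L(w)=\phi_j(w)-\frac1{g^2}\sum_{d\in D_j,\ |d|>L}\frac{w^2}{d^2(d-w)}.\]
This function has the form \eqref{form}, with the finite multiset $D_j\cap[-L,L]$ and the slope $\kappa_j+g^{-2}\sum_{|d|>L}d^{-2}$. So $\phi^L\in\cP_g$ for large $L$.

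For the original matrix, the last sum in \eqref{expand} converges to $g^2(\phi_1-\phi_1^L)$. This follows from vague convergence, because the terms with $|d_i|>L'$ contribute $O(1/L')$. For $\widehat A_N$ that sum is $O(N^{-1/2})$. Hence every subsequence has a further subsequence along which the functions \eqref{phiN} of $(\widehat A_N,\widehat B_N)$ converge to $\phi_j^L(w)-\delta_jw$, for some $0\le\delta_j\le\delta^2/g^2$. Proposition \ref{special} applies along it. For fixed $L$, the law of the finite Gaussian matrix depends continuously on the slopes. Letting $\delta\to0$ in \eqref{cost}, we get
\[\limsup_{N\to\infty}\Big|\E e^{i\xi_N(f)}-\int e^{i\xi(f)}\,d\Xi(\phi^L)(\xi)\Big|\le C/L.\]
So the first term converges as $N\to\infty$, the second converges as $L\to\infty$, and the limits agree.

The sequence $\xi_N$ is tight, since Lemma \ref{local} bounds $\E\int(y^2+x^2)^{-1}d\xi_N(x)$ for a fixed large $y$. As $f$ is arbitrary, $\xi_N$ converges, and its limit is $\lim_{L\to\infty}\Xi(\phi^L)$. This law depends only on $\phi$, and we call it $\Xi(\phi)$. For finite $\phi$ it agrees with Definition \ref{model}, because then $\phi^L=\phi$ for large $L$.

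\medskip
\textit{Step} 4. We show that every $\phi$ arises in this way. Let $\mu,\nu,\rho$ be as in Theorem \ref{main}, and let $\phi\in\cP_g$ satisfy $\kappa_j\ge\kappa_j^\circ$. Take $E_N=\rho$ and $x_{j,N}=\omega_j(\rho)$, so that $g_N=g$. Write $\theta=\omega_1(\rho)$.

Start with matrices $A_N^0$ whose eigenvalues lie in $\supp(\mu)$ and such that $\mu_{A_N^0}\to\mu$. Choose even integers $k_N=o(N)$ with $k_N\ge N|G_{A_N^0}(\theta)-g|+N^{3/4}$. Choose $L_N\to\infty$ so slowly that $L_N$ and $\card(D_1\cap[-L_N,L_N])$ are at most $N^{1/4}$. We form $A_N$ by replacing some eigenvalues of $A_N^0$ with:
\begin{enumerate}[\indent {$-$}]
\item the numbers $\theta+d/\sqrt N$ for $d\in D_1\cap[-L_N,L_N]$;
\item $k_N/2$ copies of each of the numbers $\theta+1/(\sqrt Nu_\pm)$, where
\[u_\pm=t_N\pm\sigma_N/\sqrt{k_N},\qquad\sigma_N^2=g^2(\kappa_1-\kappa_1^\circ)+\sqrt{k_N/N}.\]
\end{enumerate}
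The term $\sqrt Ng$ and the remaining eigenvalues of $A_N^0$ contribute to $s_N(w)$ a real constant of size $O(k_N/\sqrt N)$, plus $g^2(1+\kappa_1^\circ)w+o(1)$. So we can choose $t_N=O(N^{-1/2})$ such that this constant plus $k_Nt_N$ equals $g^2b_1-\sum_{d\in D_1,|d|\le L_N}d/(1+d^2)$. The second group contributes $k_Nt_N+g^2(\kappa_1-\kappa_1^\circ)w+o(1)$. Hence $\phi_{1,N}\to\phi_1$. Moreover $\sqrt N|u_\pm|\to\infty$, so all the new eigenvalues tend to $\theta$. Constructing $B_N$ likewise, we obtain matrices that satisfy (H) and conditions 1--3.

For $\mu=\nu=\delta_0$ and $\rho=1/g$ we have $\kappa_1^\circ=\kappa_2^\circ=0$. So every $\phi\in\cP_g$ arises, from matrices whose norms are eventually at most $1+1/|g|$, and $\Xi$ is defined on all of $\cP_g$. To see that it is continuous, let $\phi^{(n)}\to\phi$ in $\cP_g$, and fix metrics for the two topologies. For each $n$ choose such a model, of size $N_n>N_{n-1}$, whose pair \eqref{phiN} is within $1/n$ of $\phi^{(n)}$ and whose point process has law within $1/n$ of $\Xi(\phi^{(n)})$. Steps 1--3 applied to this sequence give $\Xi(\phi^{(n)})\to\Xi(\phi)$. The extension is unique because finite pairs are dense.
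\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We start with an observation. Suppose that $\eta_N\to0$ and $|\im G_N(E_N+i\eta_N)|=O(\eta_N)$. Then $G_N'$ is uniformly bounded on the vertical ray above $E_N+i\eta_N$. Since $G_N\to G$ locally uniformly on $\C^+$, it follows that $G_N(E_N+i\eta_N)\to g$. So $(A_N,B_N)$ is $C_0$-sparse at $E_N+i\eta_N$ for some $C_0$. The subordination functions also converge locally uniformly on $\C^+$, and by \eqref{vertical} the same argument gives $\omega_{j,N}(E_N+i\eta_N)\to\omega_j(\rho)$.

\medskip
\textit{Part} 1. Apply the observation with $\eta_N=N^{-1/2}$. It gives $x_{j,N}\to\omega_j(\rho)$ and $x_{1,N}+x_{2,N}-E_N\to1/g$. At $\zeta=i$, the solution $w_j=i\sqrt N\im\omega_{j,N}(z_N)$ of \eqref{rescaled} lies in $i[1,C_0]$. So the Nevanlinna functions $\phi_{j,N}$ are bounded at points of a fixed compact set, and by Montel's theorem they have convergent subsequences. By Lemma \ref{param}, a limit $\phi$ has the form \eqref{form}. A limit of the solutions satisfies $\im w_2\ge1+\kappa_1\im w_1$ and $\im w_1\ge1+\kappa_2\im w_2$, which forces $\kappa_1\kappa_2<1$. Thus Theorem \ref{conv} applies. Finally, the imaginary part of $s_N(i)\to g^2(i+\phi_1(i))$ gives
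\[g^2(1+\kappa_1)=\lim_{L\to\infty}\limsup_{N\to\infty}\sum_{|d_i|>L}\frac1{1+d_i^2}\ge\int\frac{d\mu(t)}{(t-\omega_1(\rho))^2}=g^2(1+\kappa_1^\circ),\]
and similarly $\kappa_2\ge\kappa_2^\circ$.

\medskip
\textit{Part} 2. Use the matrices of Step 4 above. By Lemma \ref{param} they are sparse at $\rho+iy_0/\sqrt N$, so $n_N$ is bounded.

\medskip
\textit{Part} 3. Fix $M>|G'(\rho)|$. The function $\eta\mapsto|\im G_N(E_N+i\eta)|/\eta$ is decreasing and equals $n_N$ at $\eta=N^{-1/2}$. For each fixed $\eta$, its limit as $N\to\infty$ is at most $|G'(\rho)|$. So for large $N$ there is $\eta_N\to0$ with
\begin{equation}\label{etaN}
|\im G_N(E_N+i\eta_N)|=M\eta_N.
\end{equation}
Since $\eta|\im G_N(E_N+i\eta)|$ is increasing, we have $MN\eta_N^2\ge n_N\to\infty$. By the observation and \eqref{ll1}, writing $\lambda_j=\lambda_j(X_N)$,
\[\E\sum_j\frac1{1+N(\lambda_j-E_N)^2}\ge\frac{|\im\E\tr(E_N+i\eta_N-X_N)^{-1}|}{\eta_N}\to M.\]
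As $M$ is arbitrary, the left side tends to infinity. Suppose that $|\bar\lambda_i-E_N|\le L/\sqrt N$. From $1+a^2\le2(1+b^2)(1+(a-b)^2)$ and $N\Var\lambda_j\le C$, we get
\[\E\frac1{1+N(\lambda_j-E_N)^2}\le\frac{C(1+L^2)}{1+N(\bar\lambda_j-\bar\lambda_i)^2}.\]
Lemma \ref{variance} now gives $N\Var\lambda_i\to0$, uniformly over these $i$.

For the last assertion, put $y_i=\sqrt N(\lambda_i-E_N)$. Both $y_i$ and $\E y_i$ are monotone in $i$, and $\Var y_i\le C$. Along a subsequence on which $\xi_N$ is tight, each interval $[-L,L]$ therefore contains a bounded number of the $\E y_i$. For these indices $y_i-\E y_i\to0$ in probability. By monotonicity and Chebyshev's inequality, with probability $1-O(L^{-2})$ no other $y_i$ lies in $[-L/2,L/2]$. So $\xi_N(f)-\sum_if(\E y_i)\to0$ in probability for every $f\in C_c(\R)$, and any limit is deterministic.

\medskip
\textit{Part} 4. Suppose that $n_N\to\infty$ along a subsequence. Choose $M$ and $\eta_N$ as in \eqref{etaN}, and evaluate all functions at $E_N+i\eta_N$. Since $\im\omega_{1,N}\ge\eta_N$, the eigenvalues near $\omega_1(\rho)$ contribute $O(1/(\sqrt N\eta_N))=o(1)$ to $\tr|\omega_{1,N}-A_N|^{-2}$. By weak convergence, the others contribute $g^2(1+\kappa_1^\circ)+o(1)$. Hence
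\[\frac{\im h_{A_N}(\omega_{1,N})}{\im\omega_{1,N}}=\frac{\tr|\omega_{1,N}-A_N|^{-2}}{|G_N|^2}-1\to\kappa_1^\circ,\]
and similarly for $B_N$. The imaginary part of \eqref{sub} then gives $\im\omega_{j,N}/\eta_N\to\omega_j'(\rho)$. So $|\im G_N|/\eta_N\to|G'(\rho)|$, which contradicts \eqref{etaN}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{finite}]
Take $x_{j,N}=\wt\omega_{j,N}(E_N)$. For the matrices with the $k+\ell$ spikes moved, the functions \eqref{phiN} tend to $\kappa_j^\circ w$. The rescaled positions of the spikes are $0$ for $A_N$ and $(\omega_2'(\rho)+o(1))\sqrt N(\rho_{2,N}-\rho_{1,N})$ for $B_N$. By \eqref{sN},
\[\phi_{1,N}(w)\to\kappa_1^\circ w-\frac k{g^2w},\qquad\phi_{2,N}(w)\to\kappa_2^\circ w+\frac\ell{g^2(\omega_2'(\rho)\Delta-w)},\]
where the last term is absent in the second case. Here $c_1=c_2=0$, and Theorem \ref{conv} gives the result.
\end{proof}

\section{Examples and Further Work}

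In both examples $\nu$ is not a point mass, $\rho\in\R\setminus K$, $g=G(\rho)\ne0$, and $\theta=\omega_1(\rho)$. We put
\[\sigma^2=\frac{1-1/\omega_1'(\rho)}{|G'(\rho)|}>0.\]
For instance, if $\mu=\delta_0$, $\nu$ is the standard semicircle law and $\theta>1$, then $\rho=\theta+1/\theta$ and $\sigma^2=1-\theta^{-2}$. This is the variance known for finite rank deformations of the GUE \cite{Pe}.

\begin{example}
We first take spikes that do not converge. Assume (H), and fix $c>0$ and a small $\delta>0$. Suppose that the eigenvalues of $A_N$ in $[\theta-\delta,\theta+\delta]$ are exactly the points $\theta+cl/\sqrt N$, $l\in\mathbb Z$, of that interval. Suppose that $B_N$ has no eigenvalue in a fixed neighborhood of $\omega_2(\rho)$.

Let $g_N$ be the contribution to $G_{A_N}(\theta)$ of the eigenvalues outside the interval, so that $g_N\to g$. Take $x_{1,N}=\theta$, let $x_{2,N}\to\omega_2(\rho)$ solve $G_{B_N}(x_{2,N})=g_N$, and put $E_N=\theta+x_{2,N}-1/g_N\to\rho$. By \eqref{sN},
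\[\phi_{1,N}(w)\to\kappa_1^\circ w+\frac1{g^2}\lim_{n\to\infty}\sum_{|l|\le n}\frac1{cl-w},\qquad\phi_{2,N}(w)\to\kappa_2^\circ w.\]
By Theorem \ref{conv}, the limit of $\xi_N$ is the limit as $n\to\infty$ of the eigenvalue process of
\[\diag\big(cl/\omega_1'(\rho):|l|\le n\big)+\sigma W_n,\]
where $W_n$ is a GUE matrix with entries of variance one. This is Dyson's Brownian motion started from a lattice and observed at a fixed time, a determinantal process studied by Johansson \cite{J} and by Katori and Tanemura \cite{KT}.
\end{example}

\begin{example}
Spikes that are invisible both in $\mu$ and on the scale $N^{-1/2}$ can still change the fluctuations. In part 2 of Theorem \ref{main}, take $D_1=\{0\}$, $D_2=\emptyset$ and $\kappa_2=\kappa_2^\circ$. The limit is a single Gaussian point with variance
\[\frac{\kappa_2^\circ(1-\kappa_1\kappa_2^\circ)}{g^2(1+\kappa_2^\circ)^2}.\]
As $\kappa_1$ runs through $[\kappa_1^\circ,1/\kappa_2^\circ)$, this takes every value in $(0,\sigma^2]$. So once spikes may accumulate at $\theta$, the variance of an outlier is no longer determined by $\mu$, $\nu$ and $\rho$, even if all other spikes are at distance much larger than $N^{-1/2}$.
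\end{example}

The following questions are not settled by our arguments.
\begin{enumerate}
\item What replaces Theorem \ref{main} at a zero of $G$? One of the subordination functions has a pole there, and Lemma \ref{local} does not apply.
\item Do the same laws $\Xi(\phi)$ describe the outliers of the multiplicative models on $[0,\infty)$ and on the unit circle?
\item Does part 3 of Theorem \ref{main} hold for Haar orthogonal matrices? Our proof of Lemma \ref{variance} is specific to the unitary group.
\end{enumerate}

\end{document}
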